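# The relation between the control mesh and the state mesh in multi-dimensional two-phase optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full discretization, without filters or penalties, of optimal design problems for two isotropic conductors $\alpha<\beta$, in dimension $N\ge2$ and with any number of state equations. The control is piecewise constant on a quasi-uniform mesh of size $r$, and the states are computed on a quasi-uniform refinement of size $h$.

For weakly continuous costs and conforming elements of degree at least two, the unrelaxed discrete minimum converges to the right value as soon as $h\le c\,r\sqrt{1-\alpha/\beta}$. The relaxed discretization has an asymptotic error $O((h/r)^6)$ if the cost is also Lipschitz. Planar examples with two states show that both orders are optimal. For linear elements a fixed ratio suffices for the unrelaxed problem on Cartesian grids, but none does on general triangulations. For Dirichlet problems in a cube, one-sided differences on a single grid have no asymptotic error, for every weakly continuous cost, every contrast and both formulations.

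Costs that are nonlinear in the gradient behave differently. For periodic planar problems with two states, every Galerkin scheme of fixed resolution with the symmetries of the square grid fails for some such cost, except possibly at finitely many contrasts.

**Key words.** Control in the coefficients, relaxation, finite elements, bigrid methods, Hashin–Shtrikman bounds, checkerboards.

**AMS subject classification.** 49M25, 49J20, 65N30, 35B27.

## 1 Introduction

This paper concerns the accuracy with which the state equations of an optimal design problem must be solved, compared with the resolution of the design.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected polyhedron with Lipschitz boundary. We mix two materials of conductivities $0<\alpha<\beta$. We normalize $\beta=1$ and write $\delta=1-\alpha$. If the material $\alpha$ occupies $\omega\subset\Omega$, the conductivity is $a=1-\delta\chi_\omega$, and the states $u=(u_1,\dots,u_m)$ solve

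$$u_i\in V,\qquad \int_\Omega a\nabla u_i\cdot\nabla v\,dx=\langle f_i,v\rangle\quad\forall v\in V. \tag{1.1}$$

Here $V$ is either $H^1_0(\Omega)$ or the space of functions in $H^1(\Omega)$ with zero mean, and $f_i\in V'$. Given $0\le\kappa_1<\kappa_2\le|\Omega|$, the problem is

$$\mathcal I=\inf\big\{\,j(\chi_\omega,u,a\nabla u):\ \kappa_1\le|\omega|\le\kappa_2\,\big\}. \tag{1.2}$$

We call the cost *weakly continuous* if $j$ is sequentially continuous for the weak-$*$ topology of $L^\infty(\Omega;[0,1])$ and the weak topologies of $H^1$ and $L^2$. Examples are the compliance $\sum_i\langle f_i,u_i\rangle$ and $\int_\omega F_1(x,u)+\int_{\Omega\setminus\omega}F_2(x,u)$, with Carathéodory integrands of at most quadratic growth. Such a cost is *Lipschitz* if it is also Lipschitz in its last two arguments on bounded sets, uniformly in the first one.

Casado-Díaz, Castro, Luna-Laynez and Zuazua [4] analyzed the case $N=1$, with a mesh of size $r$ for the control and one of size $h$ for the state. They proved that any refinement of the control mesh is a safe state mesh, and that discretizing the relaxed problem is more accurate than discretizing the original one. In [4, Remark 8.6] they ask how the two meshes should be related when $N\ge2$.

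The difficulty is that discrete minimizers may oscillate at the scale $r$. If $h/r$ is fixed, the finite element error then does not tend to zero. The optimization can use this error to produce effective tensors that no real mixture has.

We obtain the following answers. The first four are for weakly continuous costs.

- **Unrelaxed controls, degree at least two.** The condition $h\le c\,r\sqrt\delta$ ensures convergence. The order $\sqrt\delta$ is optimal.
- **Unrelaxed controls, degree one.** On Cartesian grids the sharp condition is $(h/r)^2\log(2r/h)\le c\,\delta$. On general triangulations no fixed ratio is sufficient.
- **Relaxed controls.** No fixed ratio is sufficient, whatever the degree. For degree at least two and Lipschitz costs, the worst asymptotic error is exactly of order $(h/r)^6$.
- **A single mesh.** For Dirichlet problems in a cube, one-sided differences converge with $h=r$, for all contrasts and for both kinds of controls.
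- **Costs nonlinear in the gradient.** For the unrelaxed problem with locally Lipschitz integrands of quadratic growth, $h/r\to0$ is sufficient. At fixed resolution there is an obstruction for every planar Galerkin scheme with square symmetry, outside a finite set of contrasts.

The positive results hold for all $N\ge2$ and all $m$. The examples showing optimality, and the obstruction, use $N=m=2$.

According to [4], convergence on a single triangulation was obtained in some cases in [5]. Díaz and Sigmund [7] explained numerical checkerboards by comparing their discrete stiffness with that of optimal laminates, and Jog and Haber [13] related them to an inf-sup condition. Pimanov and Oseledets [17] studied false minima experimentally on refined state meshes. Convergence theorems are known when a filter or a penalty prevents oscillations; see [2], [16] and the references there. That a scheme has its own H-limit was observed in [9], and networks with independent bonds can violate the continuum bounds [3]. We do not know of earlier results giving the thresholds or the error above.

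Our method starts from the Hashin–Shtrikman test fields [12]. Their bound has a remainder, which measures how far the field is from being uniform in the poor conductor. Polyhedral inclusions are known to have nonuniform fields [18]. Proposition 3.1 makes this fact quantitative, uniformly over all unions of cells, and shows that the remainder controls the finite element error.

Some definitions and notations:

- For a symmetric matrix $A$ and $X\in\mathbb R^{N\times N}$ with rows $X_i$, we set $A[X]=\sum_iAX_i\cdot X_i$. The rows of $\nabla v$ are the gradients of the components of $v$.
- $\lambda(\theta)=(\theta/\alpha+1-\theta)^{-1}$ and $\Lambda(\theta)=1-\theta\delta$ are the harmonic and arithmetic means.
- For $0<s\le1$, we set $\ell_1(s)=s^2\log(2/s)$, and $\ell_p(s)=s^2$ if $p\ge2$.
- A norm without subscript is an $L^2$ norm. The letters $c,C$ denote positive constants.

## 2 Discretization and convergence results

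### 2.1 The relaxed problem and the discrete problems

For $\theta\in[0,1]$ define

$$\begin{aligned}\Xi^+(\theta,X)&=|X|^2-2\theta\operatorname{tr}X+\frac{N\theta}{\delta}-\theta(1-\theta),\\ \Xi^-(\theta,X)&=\alpha|X|^2+2(1-\theta)\operatorname{tr}X-\frac{N(1-\theta)}{\delta}-\frac{\theta(1-\theta)}{\alpha}.\end{aligned}$$

Let $\mathcal K(\theta)$ be the convex set of symmetric matrices such that

$$\lambda(\theta)I\le A\le\Lambda(\theta)I,\qquad \Xi^-(\theta,X)\le A[X]\le\Xi^+(\theta,X)\quad\forall X. \tag{2.1}$$

Optimizing in $X$ gives the usual trace bounds. For instance, for $\theta>0$ the upper one is $\theta\operatorname{tr}(I-A)^{-1}\le N/\delta-(1-\theta)$.

We use the theorem of Murat–Tartar and Lurie–Cherkaev ([19], [15]; see [1]). It says that the pairs $(\theta,A)$ with $A\in\mathcal K(\theta)$ a.e. are exactly the limits of pairs $(\chi_\omega,a)$ for weak-$*$ convergence and H-convergence. In particular, a periodic mixture of proportion $\theta$ has its effective tensor in $\mathcal K(\theta)$. For a weakly continuous cost, $\mathcal I$ is the minimum of $j(\theta,u,A\nabla u)$ over these pairs, subject to $\kappa_1\le\int\theta\le\kappa_2$, where $u$ solves (1.1) with $a=A$. This is the *relaxed problem*.

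Fix $\gamma>0$. A *mesh of size $r$* is a face-to-face partition of $\Omega$ into simplices, or into parallelepipeds, each having diameter at most $r$ and containing a ball of radius $\gamma r$. We take a control mesh $\mathcal T_r$ and a state mesh $\mathcal T_h$ which refines it. The space $W^h$ consists of the continuous Lagrange elements of a fixed degree $p$ on $\mathcal T_h$ ($P_p$ on simplices, $Q_p$ on parallelepipeds). The discrete states solve (1.1) in $V\cap W^h$.

We denote by $\mathcal I^{r,h}$ the minimum of the discrete cost over admissible unions of cells of $\mathcal T_r$. We denote by $\hat{\mathcal I}^{r,h}$ its minimum over admissible relaxed controls which are constant on each cell.

We always consider a sequence of meshes with $r\to0$. A sequence of discrete controls $(\theta_n,a_n)$ has the *discrete limit* $(\theta,A^*)$ if $\theta_n\overset{*}{\rightharpoonup}\theta$ and, for every load, the discrete states and fluxes converge weakly to the state and flux of $A^*$. Every sequence has a subsequence with a discrete limit (Lemma 4.1). The limit is *spurious* if $A^*\notin\mathcal K(\theta)$ on a set of positive measure.

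### 2.2 The main results

**Theorem 2.1** *There is $c=c(N,\gamma)>0$ with the following property. Suppose that $p\ge2$, or that $p=1$ and the control meshes are uniform Cartesian grids. If*

$$\ell_p(h/r)\le c\,\delta, \tag{2.2}$$

*then no discrete limit of unrelaxed controls is spurious. For every weakly continuous cost, $\mathcal I^{r,h}\to\mathcal I$, and every discrete limit of discrete minimizers solves the relaxed problem.*

**Theorem 2.2** *Suppose that $p\ge2$ and $h\le\varepsilon r$. Every discrete limit of relaxed controls satisfies*

$$\operatorname{dist}\big(A^*(x),\mathcal K(\theta(x))\big)\le C(N,\gamma,\alpha)\,\varepsilon^6\quad\text{a.e. in }\Omega. \tag{2.3}$$

*For every weakly continuous Lipschitz cost there is $C$, independent of $\varepsilon$, such that*

$$\mathcal I-C\varepsilon^6\le\liminf\hat{\mathcal I}^{r,h}\le\limsup\hat{\mathcal I}^{r,h}\le\mathcal I .$$

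The corner singularities of the states become arbitrarily strong as $\alpha\to0$. Nevertheless, neither condition (2.2) nor the exponent in (2.3) deteriorates.

The error can be removed altogether by giving up conformity. Let $\Omega$ be a cube divided into cubes of side $r$, let $V=H^1_0(\Omega)$, and let $W^h$ be the $Q_1$ space of this same grid. On the cell $x+(0,r)^N$ put

$$\nabla^rv=\Big(\frac{v(x+re_j)-v(x)}{r}\Big)_{1\le j\le N}. \tag{2.4}$$

This is the one-sided difference gradient, used for computing effective tensors in [21].

**Theorem 2.3** *In this setting, replace $\nabla$ by $\nabla^r$ in the discrete bilinear form and in the discrete flux. Then, for every $\alpha\in(0,1)$, no discrete limit of relaxed or unrelaxed controls is spurious. For every weakly continuous cost, both discrete minima converge to $\mathcal I$, and every discrete limit of discrete minimizers solves the relaxed problem.*

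### 2.3 Optimality

By a *test problem* we mean (1.2) with $\Omega=(0,1)^2$, $V$ the space of functions with zero mean, $m=2$, $\kappa_2=1$, and the compliance as cost. Its loads are $\langle f_i,v\rangle=\int_\Omega\tau_i\cdot\nabla v$, with constant vectors $|\tau_i|\le1$.

**Theorem 2.4** *Let $k\ge1$ be an integer, and let $\mathcal T_h$ be the uniform refinement of $\mathcal T_r$ with $h=r/k$.*

*(a) Take square grids with an even number of cells per side, and any $p\ge1$. There is $C_p$ such that, if $\ell_p(1/k)\ge C_p\delta$, some test problem satisfies $\limsup\mathcal I^{r,h}<\mathcal I$.*

*(b) On the same grids, for all $p$, $k$ and $\alpha$, some test problem satisfies*

$$\limsup\hat{\mathcal I}^{r,h}\le\mathcal I-c(p,\alpha)\,k^{-6}.$$

*(c) Let $p=1$. For all $k$ and $\alpha$ there are a test problem and a sequence of triangulations, with $\gamma$ an absolute constant, such that $\limsup\mathcal I^{r,h}<\mathcal I$.*

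Thus, at a fixed small ratio, the comparison made in [4] for $N=1$ is reversed. The direct discretization converges, and the relaxed one in general does not.

### 2.4 Costs which are nonlinear in the gradient

**Proposition 2.5** *If $h/r\to0$, the finite element method has no spurious limits, for any $p\ge1$. Moreover, the unrelaxed discrete minima converge to the infimum for every cost*

$$\int_\omega F_1(x,u,\nabla u)\,dx+\int_{\Omega\setminus\omega}F_2(x,u,\nabla u)\,dx \tag{2.5}$$

*with measurable $F_i$ such that $F_i(\cdot,0)\in L^1$ and $|F_i(x,y)-F_i(x,y')|\le C(1+|y|+|y'|)|y-y'|$.*

This follows from standard estimates. The next result shows that, for such costs, a better choice of symmetric scheme cannot replace the condition $h/r\to0$.

For a periodic mixture in the plane, let $U$ be the matrix formed by the two fields with means $e_1,e_2$, and let $\langle\cdot\rangle$ denote the mean value. Since the determinant is a null Lagrangian,

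$$\mathcal N:=\alpha\beta\big(\langle\det U\rangle-1\big)+\langle\det(aU)\rangle-\det\langle aU\rangle \tag{2.6}$$

vanishes for every design.

Now let $a$ be the checkerboard of unit squares on the torus $Y=(0,2)^2$. Let $\mathcal G\subset L^2(Y;\mathbb R^2)$ be any finite-dimensional space of fields with zero mean. These are the discrete gradients of the scheme, and they need not be true gradients. The discrete fields are defined by $U_i\in e_i+\mathcal G$ and $aU_i\perp\mathcal G$.

**Theorem 2.6** *If $\mathcal G$ is invariant under translation by one cell and under the quarter turn about the center of a cell, then $\mathcal N\ne0$ for the discrete fields, except for at most finitely many values of $\alpha/\beta$.*

*In particular, take $Q_p$ elements on the grids of Theorem 2.4(a). For every $p$ and $k$, and all but finitely many contrasts, the unrelaxed discrete minima fail to converge to the infimum for some problem with two states and a cost of the form (2.5).*

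For a translation-invariant Galerkin scheme with a fixed number of unknowns per cell and a fixed stencil, the checkerboard is solved in the same space $\mathcal G$ at every scale. One of the two costs $\pm\mathcal N$, which vanish identically in the continuum, therefore has discrete minima that stay below a negative constant.

## 3 Proof of the approximation estimates

Let $\vartheta$ be constant on each cell of $\mathcal T_r$. Assume that it vanishes on the cells touching $\partial\Omega$, and extend it by zero to $\mathbb R^N$. Let $\phi$ be its Newtonian potential and $w=\nabla\phi$. By Fourier transform,

$$\operatorname{div}w=\vartheta,\qquad\|\nabla w\|=\|\vartheta\|,\qquad\int_{\mathbb R^N}\nabla w:\nabla v=\int_{\mathbb R^N}\vartheta\operatorname{div}v\quad\text{if }\nabla v\in L^2. \tag{3.1}$$

We set

$$d(\vartheta)=\min_{v\in(W^h)^N}\|\nabla(w-v)\|_{L^2(\Omega)},\qquad o_K(w)=\min_X\|\nabla w-X\|_{L^2(K)} .$$

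The point of the next result is that its right-hand sides involve $w$ only on the cells where $\vartheta\neq0$.

**Proposition 3.1** *The following estimates hold with $C=C(N,\gamma)$.*

*(a) If $p\ge2$, then*

$$d(\vartheta)^2\le C\,(h/r)^2\sum_{K\subset\{\vartheta\ne0\}}o_K(w)^2 .$$

*(b) If $\mathcal T_r$ is a uniform Cartesian grid and $p\geq 1$, then for every $\Phi\in H^1(\mathbb R^N;\mathbb R^{N\times N})$,*

$$d(\vartheta)^2\le C\,\ell_1(h/r)\Big(\int_{\{\vartheta\ne0\}}|\nabla w-\Phi|^2+r^2\|\nabla\Phi\|^2\Big).$$

**Proof.** By scaling we take $r=1$. We call *edges* the faces of $\mathcal T_r$ of dimension $N-2$. For an edge $E$, let $x_E$ be its barycenter and $\delta_E$ its $(N-2)$-dimensional surface measure. Fix $q=2N/(N+1)\in(1,2)$.

*Step 1. The second derivatives of $w$ are generated by the edges.* For a face $F$ of dimension $N-1$, with unit normal $n$ and surface measure $\delta_F$, let $[\vartheta]_F$ be the jump of $\vartheta$ in the direction $n$. Define the distributions

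$$J_{ijk}=\sum_F[\vartheta]_F\,n_in_jn_k\,\delta_F,\qquad H_{ijk}=\partial_i\partial_j\partial_k\phi-J_{ijk}.$$

The tensor $H$ is symmetric and trace free, and it equals $\nabla^2w$ inside each cell. Since $n_l\partial_k-n_k\partial_l$ is tangent to $F$, the divergence theorem on each face gives

$$R_{ijkl}:=\partial_lH_{ijk}-\partial_kH_{ijl}=\partial_kJ_{ijl}-\partial_lJ_{ijk},\qquad R=\sum_Ec_E\,\delta_E, \tag{3.2}$$

with constant tensors $c_E$. If $c_E\ne0$, then $E$ belongs to a cell on which $\vartheta\ne0$. We write $\mathcal S^2=\sum_E|c_E|^2$.

By symmetry and the trace condition, $\sum_l\partial_lH_{ijl}=\sum_lR_{iljl}$. Hence

$$\Delta H_{ijk}=\sum_l\big(\partial_lR_{ijkl}+\partial_kR_{iljl}\big).$$

As $H$ tends to zero at infinity, $H=G*R$, where the entries of $G$ are combinations of first derivatives of the fundamental solution of the Laplacian. In particular $H$ is harmonic outside the edges, *also across the faces*. Since $|G*\delta_E|\le C/\operatorname{dist}(\cdot,E)$, we have $H\in L^q_{loc}$.

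*Step 2. We prove that*

$$\mathcal S^2\le C\sum_{K\subset\{\vartheta\ne0\}}o_K(w)^2. \tag{3.3}$$

Fix an edge $E_0$ with $c_{E_0}\ne0$, and a cell $K\supset E_0$ on which $\vartheta\ne0$. Let $B=B(x_{E_0},2)$, and let $B'$ be a ball of radius $\gamma/2$ whose double lies in $K$. Put

$$s(E_0)=\sum_E|c_E|\,(1+|x_E-x_{E_0}|)^{-N-1}.$$

The edges with $|x_E-x_{E_0}|\le4$ contribute at most $Cs(E_0)$ to the $L^q(B)$ norm of $H$. The contribution of the other edges has second derivatives bounded by $Cs(E_0)$ in $B$. So $H$ is within $Cs(E_0)$ of an affine function in $L^q(B)$. Estimating this affine function on $B'$, we get

$$\|H\|_{L^q(B)}\le C\big(s(E_0)+\|H\|_{L^2(B')}\big). \tag{3.4}$$

We claim that for every $\eta>0$ there is $C_\eta=C_\eta(N,\gamma)$ such that

$$|c_{E_0}|\le\eta\,s(E_0)+C_\eta\|H\|_{L^2(B')}. \tag{3.5}$$

Otherwise there is a sequence of configurations with $x_{E_0}=0$, $s(E_0)=1$, $|c_{E_0}|>\eta$ and $\|H\|_{L^2(B')}\to0$. The number of edges meeting $B$ is bounded. Along a subsequence, these edges and the balls $B'$ converge in Hausdorff distance, and by (3.4) $H$ converges weakly in $L^q(B)$.

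The limit is harmonic outside finitely many convex sets of dimension at most $N-2$, whose complement in $B$ is connected. It vanishes on a ball, so it vanishes a.e. By (3.2), $R\to0$ in the sense of distributions in $B$.

On the other hand, $E_0$ is an interior edge. In each cell containing it, the faces which do not contain $E_0$ are at distance at least $\rho_0(N,\gamma)>0$ from $x_{E_0}$. Therefore $B(0,\rho_0)$ meets no other edge. Testing $R$ with a fixed bump function in this ball gives $c_{E_0}\to0$, a contradiction. This proves (3.5).

Since $\nabla w$ is harmonic in $K$, we have $\|H\|_{L^2(B')}\le C\,o_K(w)$. Schur's test gives $\sum_{E_0}s(E_0)^2\le C\mathcal S^2$. Squaring (3.5), summing over $E_0$ and choosing $\eta$ small, we obtain (3.3).

*Step 3. Proof of (a).* We use the localization of the best approximation [20]:

$$d(\vartheta)^2\le C\sum_{T\in\mathcal T_h}\ \min_{\deg P\le\min(p,2)}\|\nabla(w-P)\|^2_{L^2(T)}. \tag{3.6}$$

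The argument is the same for both types of elements. Give each local polynomial the mean value of $w$. The trace and Poincaré inequalities bound its jumps by the adjacent local errors, and averaging the nodal values produces a continuous function.

For $p\ge2$, the Sobolev–Poincaré inequality bounds the term of $T$ in (3.6) by

$$C\,h^{2+N-2N/q}\,\|H-H_T\|^2_{L^q(T)}, \tag{3.7}$$

where $H_T$ is the mean of $H$ on $T$.

With a smooth cutoff, write $G=G^0+G^\infty$, where $G^0$ is supported in the unit ball and $G^\infty$ is smooth. Let $H=H^0+H^\infty$ be the corresponding decomposition. We have

$$|\widehat{G^\infty}(\xi)|\le C|\xi|^{-1}(1+|\xi|)^{-N},\qquad\|R\|_{H^{-N}}\le C\mathcal S, \tag{3.8}$$

the second estimate by the local embedding $H^N\subset L^\infty$. Thus $\|\nabla H^\infty\|\le C\mathcal S$, and $H^\infty$ contributes at most $Ch^4\mathcal S^2$ to the sum of the terms (3.7).

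The functions $G^0*\delta_E$ have supports of bounded overlap. Writing $d_E=\operatorname{dist}(\cdot,E)$, they are bounded by $C/d_E$ and their gradients by $C/d_E^2$. There are at most $Ch^{2-N}$ elements within distance $h$ of $E$. Since $q<2$, each contributes at most $Ch^N|c_E|^2$. The remaining elements contribute at most

$$C|c_E|^2h^4\int_{\{h<d_E<3\}}d_E^{-4}\,dx\le Ch^2|c_E|^2 .$$

Hence $d(\vartheta)\le Ch\mathcal S$, and (a) follows from (3.3).

*Step 4. Proof of (b).* With affine polynomials, (3.7) holds with $H$ in place of $H-H_T$. The same computation gives

$$d(\vartheta)^2\le Ch^2\big(\|H^\infty\|^2+\log(2/h)\,\mathcal S^2\big).$$

Let $\mathcal D^2$ be the expression in parentheses in (b). By (3.3) and Poincaré's inequality, $\mathcal S\le C\mathcal D$. It remains to prove that $\|H^\infty\|\le C\mathcal D$.

On a Cartesian grid, the only nonzero components of $J$ are $J_{iii}=\partial_i\vartheta$. The nonzero components of $R$ are therefore the measures $\pm\mu_{ij}$, where $\mu_{ij}=\partial_i\partial_j\vartheta$ and $i\ne j$. For $i\neq j$, the function $g_{ij}=\partial_i\partial_j\phi$ satisfies $\Delta g_{ij}=\mu_{ij}$, and its distributional derivatives are components of $H$.

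Take an even nonnegative mollifier $\rho$ supported in $B(0,1/2)$, and set $\mathcal Y^2=\sum_{i\ne j}\|\rho*\nabla g_{ij}\|^2<\infty$. Separating $|\xi|\le1$ from $|\xi|>1$ in (3.8) gives

$$\|H^\infty\|\le C(\mathcal Y+\mathcal S).$$

Integration by parts gives

$$\|\rho*\nabla g_{ij}\|^2=\int(\rho*\nabla g_{ij})\cdot(\rho*\nabla\Phi_{ij})-\big\langle\mu_{ij},\rho*\rho*(g_{ij}-\Phi_{ij})\big\rangle .$$

Let $E$ be an edge with $c_E\neq0$, let $K\subset\{\vartheta\ne0\}$ contain it, and put $B_E=B(x_E,2)$. By Poincaré's inequality, on $E$ we have

$$|\rho*\rho*(g_{ij}-\Phi_{ij})|\le C\big(\|\nabla w-\Phi\|_{L^2(K)}+\|H\|_{L^1(B_E)}+\|\nabla\Phi\|_{L^2(B_E)}\big).$$

Also $\sum_E\|H\|^2_{L^1(B_E)}\le C(\mathcal S^2+\|H^\infty\|^2)$. The Cauchy–Schwarz inequality now yields

$$\mathcal Y^2\le C\mathcal Y\mathcal D+C\mathcal S(\mathcal D+\mathcal S+\mathcal Y).$$

So $\mathcal Y\le C\mathcal D$, which proves (b). □

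## 4 Proof of the convergence results

We index the meshes by $n$, and write $W_n$ for the discrete space. The symbol $\nabla_n$ stands for $\nabla$ in the finite element method and for (2.4) in the difference scheme.

Both methods have the following standard properties. They are uniformly coercive on $V\cap W_n$, and every $v\in V$ is a strong limit of functions $v_n\in V\cap W_n$ with $\nabla_nv_n\to\nabla v$ in $L^2$. If $v_n\in W_n$ and $v_n\rightharpoonup v$ in $H^1$, then $\nabla_nv_n\rightharpoonup\nabla v$. For such a sequence and $\varphi\in C_c^\infty(\Omega)$, the nodal interpolant $\Pi_n(\varphi v_n)$ converges weakly to $\varphi v$ and

$$\nabla_n\Pi_n(\varphi v_n)-\varphi\nabla_nv_n-v\nabla\varphi\to0\quad\text{in }L^2. \tag{4.1}$$

This is superapproximation for finite elements, and the product rule for differences.

We also use the following fact: if $\theta_n\overset{*}{\rightharpoonup}\theta$, then

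$$\theta_n(1-\theta_n)+(\theta_n-\theta)^2\overset{*}{\rightharpoonup}\theta(1-\theta). \tag{4.2}$$

Call $u_n\in W_n$ a *local solution* if it converges weakly in $H^1$ and solves the discrete equation, with a fixed load, for all discrete test functions with compact support. The next lemma adapts the compactness argument of Murat and Tartar (see [1]).

**Lemma 4.1** *Every sequence of discrete relaxed controls $(\theta_n,a_n)$ has a subsequence with a discrete limit $(\theta,A^*)$ for which the following hold.*

*(i) If $u_n\rightharpoonup u$ is a local solution, then $a_n\nabla_nu_n\rightharpoonup A^*\nabla u$.*

*(ii) If $v_n\in W_n^N$, $v_n\rightharpoonup Xx$ and $0\le\varphi\in C_c^\infty(\Omega)$, then $\int\varphi A^*[X]\le\liminf\int\varphi\,a_n[\nabla_nv_n]$.*

*(iii) $A^*$ satisfies all the conditions in (2.1), except possibly $A^*[X]\le\Xi^+(\theta,X)$.*

**Proof.** Let $u_n$ be a local solution with $a_n\nabla_nu_n\rightharpoonup\sigma$, and let $v_n\in W_n$ converge weakly to $v$. Testing with $\Pi_n(\varphi v_n)$ and using (4.1), we get

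$$a_n\nabla_nu_n\cdot\nabla_nv_n\to\sigma\cdot\nabla v\quad\text{in distributions}. \tag{4.3}$$

Along a subsequence, the discrete Dirichlet solution operators and their fluxes converge weakly for every load in $H^{-1}$. The limit solution operator is coercive, hence onto $H^1_0$. Thus, for $\Omega'\Subset\Omega$, there are local solutions $t_n^\xi$, linear in $\xi$, which converge to $\xi\cdot x$ in $\Omega'$. Define $A^*\xi$ in $\Omega'$ as the limit of their fluxes.

Applying (4.3) in both orders to $u_n$ and $t_n^\xi$ gives $\sigma\cdot\xi=A^*\xi\cdot\nabla u$. Hence $A^*$ is symmetric and independent of $\Omega'$, and (i) holds. Passing to the limit in the discrete state equations shows that $(\theta,A^*)$ is a discrete limit.

Let $t_n$ have the components $t_n^{X_i}$. Expanding $a_n[\nabla_nv_n-\nabla_nt_n]\ge0$ and using (4.3) proves (ii). The choice $v_n=Xx$ gives $A^*\le\Lambda(\theta)I$. For every constant matrix $X'$,

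$$a_n[\nabla_nt_n]\ge2\nabla_nt_n:X'-|X'|^2/\lambda(\theta_n).$$

Since $1/\lambda$ is affine, passing to the limit gives $A^*\ge\lambda(\theta)I$.

Finally, take $\zeta\in C_c^\infty(\Omega')$ and $z_n=\Pi_n(\zeta(t_n-Xx))$. For both methods, Fourier transform gives $\|\operatorname{tr}\nabla_nz_n\|\le\|\nabla_nz_n\|$. Therefore

$$\int\Big(\alpha|\nabla_nz_n|^2-2\zeta(\theta_n-\theta)\operatorname{tr}\nabla_nz_n\Big)\ge-\frac1\alpha\int\zeta^2(\theta_n-\theta)^2 .$$

Insert this in the expansion of $\int\zeta^2a_n[\nabla_nt_n]\ge\int\zeta^2\,\Xi^-(\theta_n,\nabla_nt_n)$. By (4.1)–(4.3), we obtain $\int\zeta^2A^*[X]\ge\int\zeta^2\,\Xi^-(\theta,X)$. □

Only the upper bound remains. Fix a ball $B\Subset\Omega$ and a matrix $X$. Let $B_n$ be the union of the control cells contained in $B$, and put

$$\vartheta_n=\theta_n\chi_{B_n},\qquad\vartheta=\theta\chi_B.$$

Let $w_n$ and $w$ be the gradients of their Newtonian potentials.

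For the finite element method, let $v_n$ attain $d_n:=d(\vartheta_n)$, normalized so that $e_n=w_n-v_n$ has zero mean in $\Omega$. By Galerkin orthogonality, $e_n\rightharpoonup0$ in $H^1(\Omega)$. Choose $y_n\in W_n^N$ converging strongly to $Xx-w$. Our test functions are

$$u_n=v_n+y_n\rightharpoonup Xx,$$

and their remainder is

$$\mathcal R_n=\int_{B_n}\big(\Xi^+(\theta_n,\nabla u_n)-a_n[\nabla u_n]\big)\,dx .$$

**Lemma 4.2** *We have*

$$\int_BA^*[X]\le\int_B\Xi^+(\theta,X)+\liminf\,(d_n^2-\mathcal R_n), \tag{4.4}$$

$$\mathcal R_n\ge\delta\sum_{K\subset B_n}\theta_n|_K\;o_K(u_n)^2. \tag{4.5}$$

**Proof.** On a cell, $\Xi^+(\theta_n,\cdot)-a_n[\cdot]$ is a nonnegative quadratic polynomial. Its quadratic part is $(I-a_n)[\cdot]\ge\theta_n\delta|\cdot|^2$. So it is at least $\theta_n\delta|\cdot-X_K|^2$ for some constant matrix $X_K$, which proves (4.5).

Take $\zeta\in C_c^\infty(\Omega;[0,1])$ with $\zeta=1$ on $B$, and put $z_n=w_n-w-\zeta e_n$. Then $\nabla z_n\rightharpoonup0$, and $\nabla u_n=X+\nabla z_n+o(1)$ in $L^2(B)$. Hence

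$$\begin{aligned}\int_{B_n}\Xi^+(\theta_n,\nabla u_n)\le{}&\int_B\Big(|X|^2-2\theta\operatorname{tr}X+\frac{N\theta}\delta\Big)-\int\vartheta_n(1-\vartheta_n)\\&+\int_{\mathbb R^N}\Big(|\nabla z_n|^2-2(\vartheta_n-\vartheta)\operatorname{div}z_n\Big)+o(1).\end{aligned} \tag{4.6}$$

By (3.1), the last integral equals

$$\|\nabla(\zeta e_n)\|^2-\|\vartheta_n-\vartheta\|^2\le d_n^2-\|\vartheta_n-\vartheta\|^2+o(1).$$

Now (4.2) and Lemma 4.1(ii) give (4.4). □

Assume $p\ge2$ and $h\le\varepsilon r$. For $0<t\le1$, split $\vartheta_n=\vartheta_n'+\vartheta_n''$, where $\vartheta_n''=\vartheta_n\chi_{\{\vartheta_n<t\}}$. Apply Proposition 3.1(a) to both parts and use (3.1):

$$d_n^2\le C\varepsilon^2\Big(\sum_{K\subset\{\vartheta_n\ge t\}}o_K(w_n)^2+\|\vartheta_n''\|^2\Big).$$

We have $w_n=u_n-y_n+e_n$. Moreover $\sum_Ko_K(y_n)^2\to0$, because $\nabla y_n$ converges strongly and $r\to0$. By (4.5),

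$$d_n^2\le C_0\varepsilon^2\Big(\frac{\mathcal R_n}{\delta t}+d_n^2+\|\vartheta_n''\|^2\Big)+o(1),\qquad C_0=C_0(N,\gamma).$$

Consequently,

$$2C_0\varepsilon^2\le\delta t\quad\Longrightarrow\quad d_n^2-\mathcal R_n\le2C_0\varepsilon^2\|\vartheta_n''\|^2+o(1). \tag{4.7}$$

**Proof of Theorem 2.1.** If $p\ge2$, take $t=1$ in (4.7). The controls are unrelaxed, so $\vartheta_n''=0$ and $\limsup(d_n^2-\mathcal R_n)\le0$.

If $p=1$, we use the exact expression

$$\mathcal R_n=\delta\int_{\{\vartheta_n=1\}}|\nabla u_n-I/\delta|^2 .$$

With $\Psi=\nabla w-X+I/\delta$, we have $\nabla u_n-I/\delta=\nabla w_n-\Psi-\nabla e_n+o(1)$ in $L^2(B)$. For each $\Phi\in C_c^\infty$, Proposition 3.1(b) gives

$$d_n^2\le C\ell_1(h/r)\big(\mathcal R_n/\delta+d_n^2+\|\Psi-\Phi\|^2_{L^2(B)}\big)+o(1).$$

Take $c$ small in (2.2), and let $\Phi\to\Psi$ in $L^2(B)$. Again $\limsup(d_n^2-\mathcal R_n)\le0$.

In both cases, (4.4) for all balls and a countable dense set of matrices gives $A^*[X]\le\Xi^+(\theta,X)$ a.e. for all $X$. By Lemma 4.1(iii), $A^*\in\mathcal K(\theta)$ a.e.

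Applying this to discrete minimizers gives $\liminf\mathcal I^{r,h}\ge\mathcal I$. Conversely, every admissible $\chi_\omega$ is an $L^1$ limit of admissible unions of cells. By Lemma 4.1(iii), their discrete limit is $(\chi_\omega,(1-\delta\chi_\omega)I)$. Hence

$$\limsup\hat{\mathcal I}^{r,h}\le\limsup\mathcal I^{r,h}\le\mathcal I, \tag{4.8}$$

with no condition on $h/r$. So the minima converge, and the limit of discrete minimizers is an admissible relaxed control of cost $\mathcal I$. □

**Proof of Theorem 2.2.** If $2C_0\varepsilon^2>\delta$, then (2.3) is trivial. Otherwise take $t=2C_0\varepsilon^2/\delta$ in (4.7). Since $\|\vartheta_n''\|^2\le t^2|B|$, (4.4) gives

$$\psi(A^*)\le s:=(2C_0)^3\delta^{-2}\varepsilon^6\quad\text{a.e.},\qquad\text{where }\ \psi(A)=\sup_X\big(A[X]-\Xi^+(\theta,X)\big).$$

Where $\theta\in\{0,1\}$, Lemma 4.1(iii) already gives $A^*\in\mathcal K(\theta)$. So let $0<\theta<1$. The extreme isotropic elements of $\mathcal K(\theta)$ are $z^\pm I$, with

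$$z^+=\Lambda(\theta)-\frac{\theta(1-\theta)\delta^2}{N-(1-\theta)\delta},\qquad z^-=\Lambda(\theta)-\frac{\theta(1-\theta)\delta^2}{N\alpha+\theta\delta}.$$

The denominators differ by $(N-1)\delta$, and $1-z^\pm\le\theta\delta/\alpha$. Therefore

$$\psi(z^-I)=N\theta^2\Big(\frac1{1-z^-}-\frac1{1-z^+}\Big)\le-c\,\theta(1-\theta),\qquad c=c(N,\alpha).$$

Put

$$\nu=\min\Big\{1,\frac{s}{c\,\theta(1-\theta)}\Big\},\qquad\tilde A=(1-\nu)A^*+\nu z^-I.$$

By convexity $\psi(\tilde A)\le0$, and the other conditions in (2.1) are preserved. So $\tilde A\in\mathcal K(\theta)$. Moreover,

$$|\tilde A-A^*|\le C\nu\,(\Lambda(\theta)-\lambda(\theta))\le C\nu\,\theta(1-\theta)\le Cs .$$

This proves (2.3).

Replacing $A^*$ by its projection on $\mathcal K(\theta)$ changes the states and fluxes by $O(\varepsilon^6)$. Applied to a discrete limit of minimizers, this gives the lower estimate for Lipschitz costs. The upper estimate is (4.8). □

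**Proof of Theorem 2.3.** Let $\bar\vartheta_n$ be the cell averages of $\vartheta$, and regard $b_n=\vartheta_n-\bar\vartheta_n$ as a function on the lattice of lower corners. With $D_j(\xi)=(e^{ir\xi_j}-1)/r$, define the lattice vector field $z_n$ by

$$\hat z_n^{\,j}=\frac{\overline{D_j}}{|D|^2}\,\hat b_n .$$

Then, exactly,

$$\operatorname{tr}\nabla^rz_n=b_n,\qquad\|\nabla^rz_n\|=\|b_n\| .$$

The multipliers $D_l\overline{D_j}/|D|^2$ are bounded and converge to $\xi_l\xi_j/|\xi|^2$, while $b_n\rightharpoonup0$. Hence $\nabla^rz_n\rightharpoonup0$. After subtracting a constant, the $Q_1$ function $u_n=Xx+z_n$ converges weakly to $Xx$.

Inequality (4.6) holds with $\nabla^r$ in place of $\nabla$. Its last integral is now $-\|\vartheta_n-\vartheta\|^2+o(1)$. Thus (4.4) holds with $d_n=0$ and $\mathcal R_n\ge0$, and $A^*\in\mathcal K(\theta)$ a.e. We conclude as in the proof of Theorem 2.1. □

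## 5 Examples

In this section $N=2$, and we prove Theorem 2.4. Put

$$b=\frac1\delta-\frac{1-\theta}2,\qquad z(\theta,\delta)=1-\frac\theta b .$$

Then $z(\theta,\delta)=z^+$ is decreasing in $\theta$, and $\Xi^+(\theta,bI)=2b^2z(\theta,\delta)$. So every $A\in\mathcal K(\theta)$ satisfies $\operatorname{tr}A\le2z(\theta,\delta)$.

Consider periodic meshes on a square $Y$, with a discrete control of mean proportion $\theta<1$ and conductivity $a$. Its discrete effective tensor is defined by

$$A_h[X]=\min_v\langle a[X+\nabla v]\rangle,$$

where $v$ ranges over the periodic finite element functions. We tile $\Omega=(0,1)^2$ with $n^2$ scaled copies of $Y$.

**Lemma 5.1** *Take the test problem with $\tau_i=A_he_i$ and $\kappa_1=\theta$. The discrete costs of the tiled controls converge to a number not greater than*

$$\mathcal I-\big(\operatorname{tr}A_h-2z(\theta,\delta)\big).$$

**Proof.** The periodic discrete solutions are local solutions. By Lemma 4.1(i), the discrete limit is $(\theta,A_h)$. The limit states are $x_i-1/2$, so the costs converge to $\operatorname{tr}A_h$.

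Now let $|\omega|\ge\theta$, and let $A$ be the effective tensor of its periodic extension. The true flux $\sigma_i$ has normal trace $\tau_i\cdot n$. It therefore extends to a periodic divergence-free field of mean $\tau_i$. The dual variational principle gives

$$\sum_i\langle f_i,u_i\rangle=\sum_i\int_\Omega a^{-1}|\sigma_i|^2\ge\sum_iA^{-1}\tau_i\cdot\tau_i\ge2\operatorname{tr}A_h-\operatorname{tr}A .$$

Hence $\mathcal I\ge2\operatorname{tr}A_h-2z(\theta,\delta)$. □

Let $a=1-\delta\chi$ be unrelaxed. Let $w=\nabla\phi$, where $\phi$ is periodic and $\Delta\phi=\chi-\theta$. Define

$$d^2=\min_v\langle|\nabla(w-v)|^2\rangle,\qquad D^2=\Big\langle\chi\,\Big|\nabla w-\frac{1-\theta}2I\Big|^2\Big\rangle .$$

We have $a|X|^2=\Xi^+(\chi,X)-\delta\chi|X-I/\delta|^2$. Averaging this at $X=bI+\nabla v$ gives

$$b^2\big(\operatorname{tr}A_h-2z(\theta,\delta)\big)=\min_v\Big\langle|\nabla(v-w)|^2-\delta\chi\,\Big|\nabla v-\frac{1-\theta}2I\Big|^2\Big\rangle .$$

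By Young's inequality,

$$b^2\big(\operatorname{tr}A_h-2z(\theta,\delta)\big)\ge\frac{1-\delta}2\,d^2-\frac{2\delta}{1-\delta}\,D^2. \tag{5.1}$$

**Proof of Theorem 2.4(a).** Let $\chi$ be the checkerboard of unit squares, equal to $1$ on $(0,1)^2$. Then $\theta=1/2$ and $D\le1$. Near the origin $\partial_1\partial_2\chi$ is twice the Dirac mass, so

$$\partial_2w^1=\frac1\pi\log|x|+\text{a smooth function}.$$

By scaling, the $L^2$ distance on $(0,1/k)^2$ from $\log|x|$ to the polynomials of degree at most $2p$ is $c/k$, with $c=c(p)>0$. The smooth part changes this by $O(k^{-2})$. Thus $d^2\ge ck^{-2}$ for large $k$.

If $p=1$, then $\partial_2v^1$ is independent of $x_2$ on each element, whereas $\partial_2^2w^1=x_2/(\pi|x|^2)+O(1)$. Summing over the elements in a sector around the $x_2$ axis gives $d^2\ge ck^{-2}\log k$ for large $k$.

Since $d>0$ for every $k$, there is $c_p\in(0,1]$ such that $d^2\ge c_p\ell_p(1/k)$ for all $k$. For $\delta\le1/2$, (5.1) becomes

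$$b^2\big(\operatorname{tr}A_h-2z(1/2,\delta)\big)\ge\frac{c_p}4\,\ell_p(1/k)-4\delta. \tag{5.2}$$

If $\ell_p(1/k)\ge32\delta/c_p$, then $\delta\le1/2$ and the right-hand side is positive. Lemma 5.1 gives (a). □

**Proof of Theorem 2.4(b).** Put $\delta'=\min\{\delta,c_p/32\}\,\ell_p(1/k)$, and choose $t\in(0,1]$ with $z(t,\delta)=1-\delta'$. With the same checkerboard $\chi$, the pair $(t\chi,(1-\delta'\chi)I)$ is a discrete relaxed control of mean proportion $t/2$. A direct calculation gives

$$z(1/2,\delta')=z(t/2,\delta).$$

We apply (5.2) with $\delta'$ in place of $\delta$. Since then $b\le1/\delta'$,

$$\operatorname{tr}A_h-2z(t/2,\delta)\ge\frac{c_p}8\,\ell_p(1/k)\,\delta'^2\ge c(p,\alpha)\,k^{-6}.$$

Lemma 5.1 gives (b). □

**Proof of Theorem 2.4(c).** Let $P$ be the regular polygon whose vertices are the $M$-th roots of unity, with $M$ large, and let $Y=(-M,M)^2$. There is a periodic triangulation of $Y$ which resolves $P$, has sides comparable to $1/M$, and has angles bounded below by an absolute constant (for example by [6]). We take $\chi=\chi_P$.

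Consider first the Newtonian potential $\phi$ of $P$ in the whole plane. With $\zeta=x_1+ix_2$, put $g=\partial_\zeta^2\phi$. Outside $\partial P$, Green's formula gives

$$g(\zeta)=\frac1{8\pi i}\oint_{\partial P}\frac{d\bar y}{\zeta-y}.$$

Differentiating and then integrating along each side, we obtain

$$g'(\zeta)=\frac{\sin(2\pi/M)}{4\pi}\sum_{v^M=1}\frac{v^{-2}}{\zeta-v}=B_M\frac{\zeta^{M-3}}{\zeta^M-1},\qquad B_M=\frac{M\sin(2\pi/M)}{4\pi}\to\frac12 .$$

By symmetry $g(0)=0$. So in $P$,

$$g(\zeta)=-B_M\sum_{l\ge1}\frac{\zeta^{lM-2}}{lM-2},\qquad|\nabla^2\phi-I/2|^2=8|g|^2 .$$

The monomials are orthogonal on the unit disc, which gives $\int_P|\nabla^2\phi-I/2|^2\le CM^{-3}$. In the annulus $2<|\zeta|<3$ we have $|\nabla^3\phi|\ge c$ and $|\nabla^4\phi|\le C$, uniformly in $M$.

Near the origin, the periodic Green function of $Y$ differs from the fundamental solution by a constant plus a fixed smooth function of $x/M$. Passing to the periodic potential therefore changes $\nabla^2\phi$ by $O(M^{-2})$ in $C^2(B(0,4))$. Also $\theta=O(M^{-2})$. It follows that

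$$|Y|\,D^2\le CM^{-3}.$$

On each state triangle $T$ in the annulus, $\min_X\|\nabla w-X\|^2_{L^2(T)}\ge c\,(kM)^{-2}|T|$. Hence

$$|Y|\,d^2\ge c\,(kM)^{-2}.$$

For fixed $k$ and $\delta$, the right-hand side of (5.1) is positive when $M$ is large. Lemma 5.1 gives (c). □

## 6 Proof of the results for costs nonlinear in the gradient

**Proof of Proposition 2.5.** We show that the finite element error tends to zero in $H^1$, uniformly over all discrete relaxed controls. By density, it is enough to take loads $\int g\cdot\nabla v$ with $g\in C_c^\infty$.

The Meyers estimate [11] bounds $\nabla u$ in $L^q(\Omega)$ for some $q>2$, uniformly in the coefficient. By interior regularity in the cells, $\nabla^2u$ has $L^2$ norm at most $C/(\rho r)$ on the set of points at distance at least $\rho r$ from the cell boundaries. Céa's lemma and a Scott–Zhang interpolant, with $\rho=\sqrt{h/r}$, bound the error by

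$$C\Big(\rho^{1/2-1/q}+\frac h{\rho r}\Big)\to0 .$$

Thus discrete limits are H-limits of relaxed controls, and they are not spurious. Also, the discrete and exact values of (2.5) differ by $o(1)$, uniformly over the unions of cells. These unions approximate every admissible set, and (2.5) is continuous for the $L^1$ convergence of $\chi_\omega$. So the minima converge. □

**Proof of Theorem 2.6.** In this proof $\alpha$ and $\beta$ are arbitrary positive numbers. By the rotational symmetry, $\langle aU\rangle=s(\alpha,\beta)I$. The function $s$ is rational and homogeneous of degree one. By the translation symmetry, $s(\alpha,\beta)=s(\beta,\alpha)$.

The function $\mathcal N$ is also rational and homogeneous. It is therefore enough to show that it does not vanish identically. Suppose that it does. We will deduce the Keller–Dykhne formula $s=\sqrt{\alpha\beta}$ ([14], [8]), which is impossible for a rational function.

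Take $\alpha\beta=1$ and write $a=(1+t\mu)/(1-t\mu)$, where $\mu=\pm1$ is the checkerboard and $|t|<1$. We combine the two fields into the $\mathbb C^2$-valued field $U=U_1+iU_2$, and put $\sigma=aU$ and $e=e_1+ie_2$. A prime means that the mean has been subtracted, and $(\cdot,\cdot)$ is the averaged Hermitian product.

The map $\mathsf J(y_1,y_2)=i(-y_2,y_1)$ is a self-adjoint involution. It satisfies $\mathsf Je=e$ and $\mathsf JU\cdot\bar U=2\det(U_1,U_2)$. So our assumption reads

$$(\mathsf JU',U')+(\mathsf J\sigma',\sigma')=0. \tag{6.1}$$

We use the polarization variables of [10]:

$$P=\frac{\s\+U}{1+s},\qquad Q=\frac{\sigma-U}{1+s}=t\mu P,$$

that is, $(1+s)P=\sigma+U$ and $(1+s)Q=\sigma-U$. On fields with zero mean, let $S$ be the reflection equal to $-1$ on the complexification of $\mathcal G$ and to $+1$ on its orthogonal complement. The discrete equations give $P=e+SQ'$. Hence

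$$P=\sum_{n\ge0}t^nP_n,\qquad Q'=\sum_{n\ge0}t^{n+1}Z_n,$$

where $P_0=e$, $Z_n=(\mu P_n)'$ and $P_{n+1}=SZ_n$. By the parallelogram identity, (6.1) becomes

$$(TQ',Q')=0\quad\text{for all }t,\qquad T=\mathsf J+S\mathsf JS. \tag{6.2}$$

We claim that $\mathsf JP_n=(-1)^nP_n$ for all $n$. This is true for $n=0$. Assume it holds up to the index $n$. Then $\mathsf JZ_l=(-1)^lZ_l$ for $l\le n$, and for $l<n$,

$$TZ_l=(-1)^lZ_l+(-1)^{l+1}SP_{l+1}=0 .$$

Since $T$ is self-adjoint, the coefficient of $t^{2n+2}$ in (6.2) is $(TZ_n,Z_n)$. Its vanishing means that

$$(\mathsf JP_{n+1},P_{n+1})=(-1)^{n+1}\|Z_n\|^2=(-1)^{n+1}\|P_{n+1}\|^2 .$$

As $\mathsf J$ is a self-adjoint involution, this forces $\mathsf JP_{n+1}=(-1)^{n+1}P_{n+1}$. The claim follows.

The mean of $Q$ is

$$\frac{s-1}{s+1}\,e=\sum_{n\ge0}t^{n+1}\langle\mu P_n\rangle .$$

The left-hand side is fixed by $\mathsf J$, so only even $n$ contribute, and $(s-1)/(s+1)$ is odd in $t$. It is also even in $t$, because changing the sign of $t$ exchanges $\alpha$ and $\beta$. Hence $s=1=\sqrt{\alpha\beta}$. This is the desired contradiction, and the first assertion is proved.

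For $Q_p$ elements the discrete fields are true gradients, so $\langle\det U\rangle=1$. Outside the exceptional contrasts we therefore have $\langle\det(aU)\rangle\ne s^2$. In the unit square, with the natural boundary condition, take the loads given by $\tau_i=se_i$, no volume constraint, and the two costs

$$\pm\int_\Omega a^2\det\nabla u\,dx .$$

For every $\omega$, the true flux $\sigma_i$ is divergence free with normal trace $se_i\cdot n$. Its stream function has affine boundary values, so the integral equals $s^2$.

For the tiled checkerboards, the discrete states differ from the periodic discrete solutions, up to constants, by $o(1)$ in $H^1$. Indeed, as in Lemma 5.1, the energy of each difference converges to $s-2s+s=0$. The discrete integral therefore converges to $\langle\det(aU)\rangle\ne s^2$. For one of the two signs, the discrete minima stay below the infimum by a positive constant. □

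## 7 Some remarks about the scope of the results

**Remark 7.1** Theorems 2.1 and 2.3 give the convergence of the minimum values, and the weak convergence, along subsequences, of the densities, states and fluxes to a relaxed solution. We do not claim that the discrete optimal sets themselves form a minimizing sequence for the exact cost. As in [4], physical designs are obtained from the relaxed solution by lamination.

**Remark 7.2** With one state, only the vector $A^*\nabla u$ matters. By Lemma 4.1(iii) and the description of $\mathcal K(\theta)\xi$ in [4, Remark 8.1], this vector is always produced by a true composite. Hence weakly continuous costs with a single state need no condition on nested meshes, and two states are the minimum in Theorem 2.4. We do not settle the case of one state, a fixed ratio and a general cost that is nonlinear in the gradient.

**Remark 7.3** The dependence on the contrast in (2.2) is explicit. The constant $c(N,\gamma)$ is not, because (3.5) is proved by compactness. Theorem 2.3 involves no such constant.
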